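# Selfish Multi-Player Bandits: An All-or-Nothing Law and Almost Sure Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest strategy for multi-player bandits without sensing is Selfish: each player runs UCB or kl-UCB on her own rewards and ignores the others. In experiments it is excellent on most runs and very poor on a few, and the existing theory explains only the failures. We determine its asymptotic behavior for any number of players and any Bernoulli instance with distinct means in $(0,1)$. Almost surely, either some player starves and the regret is linear, or the players settle on the best arms and the regret divided by $\log T$ converges to an explicit constant. For kl-UCB, both outcomes have positive probability on every instance. We then show that rare random moves, made only by players who have not yet been rewarded on their current arm, remove the bad outcome. The resulting policy has logarithmic regret with probability one and departs from the Selfish rule only finitely many times. It needs no sensing, no common clock and no knowledge of the number of players.

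**Keywords:** Multi-armed bandits; Decentralized learning; Index policies; Almost sure regret; Internet of Things.

## 1. Introduction

In a multi-player bandit, $M$ players repeatedly choose among $K$ arms, and players who choose the same arm collide and receive nothing. The model was introduced by Liu and Zhao (2010) and Anandkumar et al. (2011) to describe radio devices sharing a set of channels. In Internet of Things (IoT) networks, a device learns only whether its message was acknowledged, so it cannot tell a collision from a bad channel. This is the *no sensing* model.

Logarithmic regret is achievable without sensing (Lugosi and Mehrabian, 2022; Boursier and Perchet, 2019; Shi et al., 2020; Huang et al., 2022). The known solutions are dedicated protocols, which test for occupied arms or exchange messages through deliberate collisions. The survey of Boursier and Perchet (2024) stresses how far the available algorithms remain from practice.

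A much simpler option is to let each device run a single-player index policy, such as UCB (Auer et al., 2002) or kl-UCB (Cappé et al., 2013). It was tested by Bonnefoi et al. (2017) and studied under the name Selfish by Besson and Kaufmann (2018). They found that it usually competes with algorithms that use sensing and know $M$, but that two players occasionally appear to collide forever. They left its analysis open. Boursier and Perchet (2019) proved that such failures do occur for UCB. Trinh and Combes (2021) reported that a perturbed Selfish-kl-UCB can beat dedicated protocols by orders of magnitude, and conjectured that its regret is logarithmic. To our knowledge, no positive guarantee is known for Selfish on any nondegenerate instance, even with two players. The difficulty is that each player's rewards are corrupted by the other learners, in a way that depends on her own past.

We prove that Selfish obeys an all-or-nothing law. On almost every run, its regret is either linear, or logarithmic with an explicit deterministic constant. We then prove that a light randomization makes the second outcome almost sure. Besson and Kaufmann (2018, Appendix E) mentioned random actions after repeated collisions as a possible repair, but did not expect such repairs to lend themselves to analysis.

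The proof rests on a deterministic observation: in every collision, all the players but at most one have their largest index, suitably normalized, at its all-time low. The running minimum of an index is familiar from Weber's (1992) proof of the Gittins index theorem. Our notion of a seated player is adapted from Musical Chairs (Rosenski et al., 2016) and from the MCTopM algorithm of Besson and Kaufmann. Like those of Cowan and Katehakis (2015) for one player, our guarantees are almost sure. We do not prove a logarithmic bound on the *expected* regret, and our randomization differs from that of Trinh and Combes.

Section 2 presents the model and the algorithms, Section 3 the results, and Section 4 the main lemmas. The remaining proofs are in the appendices.

## 2. Multi-Player Bandit Model without Sensing

There are $K$ arms with unknown means, labeled so that $1>\mu_1>\dots>\mu_K>0$, and $M$ players, with $2\le M\le K$. The variables $Y_{k,t}\sim\mathrm{Bernoulli}(\mu_k)$ are independent. In round $t$, player $j$ plays an arm $A^j(t)$. Her reward $r^j(t)$ is $Y_{A^j(t),t}$ if she is alone on this arm, and $0$ otherwise. She observes nothing else, and the players randomize independently.

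Let $N_k^j(t)$ and $S_k^j(t)$ be her number of pulls of arm $k$ and her total reward from it after $t$ rounds. Let $C_k(t)$ be the number of rounds up to $t$ with a collision on arm $k$, and let $C(t)=\sum_kC_k(t)$. The regret of a run is
$$R_T=\sum_{t=1}^T\Big(\sum_{k=1}^M\mu_k-\sum_{j=1}^M\mu_{A^j(t)}\mathbf 1\{j\text{ is alone in round }t\}\Big).$$
Its expectation is the usual expected regret.

### 2.1 The Selfish Algorithm

Let $d(p,q)=2(p-q)^2$ for UCB. For kl-UCB, let $d(p,q)=\mathrm{kl}(p,q)$ be the Bernoulli Kullback-Leibler divergence, with $q\le1$. The indices are
$$g_k^j(t)=I\big(S_k^j(t),N_k^j(t),f^j(t)\big),\qquad I(S,N,f)=\sup\{q\ge S/N:\ N\,d(S/N,q)\le f\}.$$
The *greedy arm* $B^j(t)$ maximizes $g_k^j(t-1)$, with ties broken uniformly at random. Selfish plays $A^j(t)=B^j(t)$ in every round $t>t_0$.

Play in the first $t_0$ rounds is arbitrary, provided that each player tries each arm. In particular, the players may arrive at different times, and other players may have come and gone. Each exploration function $f^j$ is positive, increasing and continuously differentiable on $[t_0,\infty)$, and $t\,(f^j)'(t)\to\alpha\in(0,\infty)$. This covers $\log t$ and $\log t+3\log\log t$, computed with each player's own clock.

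In *standard Selfish*, $t_0=K$, each player first tries the arms in a uniformly random order, and $f^j(t)=\log t$.

### 2.2 Selfish with Random Moves

**Definition 1.** Player $j$ is *seated* in round $t$ if there is $s<t$ such that $r^j(s)=1$ and $A^j(s)=\dots=A^j(t-1)=B^j(t)$. Otherwise she is *unseated*.

> **Algorithm Selfish$(\varepsilon)$, for player $j$ in round $t>t_0$.**
> If seated, play $B^j(t)$.
> If unseated, make a *random move* with probability $\varepsilon^j_t$, that is, play a uniformly random arm. Otherwise play $B^j(t)$.

We always assume that $\varepsilon_t^j\to0$. The case $\varepsilon\equiv0$ is Selfish itself. A player who makes no random move in a round is said to play *greedily*. We write $D(t)$ for the total number of random moves up to round $t$, and $U^j(t)$ for the number of rounds in $(t_0,t]$ in which $j$ is unseated.

## 3. The Asymptotic Behavior of Selfish

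Let $\nu_k=0$ for $k\le M$ and $\nu_k=\mu_k$ for $k>M$, and define
$$\Gamma=\sum_{a=1}^M\Bigg(\sum_{k>M}\frac{\mu_a-\mu_k}{d(\mu_k,\mu_a)}+\sum_{k\le M,\ k\ne a}\frac{\mu_a+\mu_k}{d(0,\mu_a)}\Bigg).$$

**Theorem 2.** *There are $\eta,\beta\in(0,1)$, depending only on $\boldsymbol\mu$, $K$ and $\alpha$, with the following property. Under Selfish or Selfish$(\varepsilon)$, with either index, almost surely exactly one of two events occurs.*

- ***Success.*** *There is a bijection $j\mapsto a_j$ from the players to the $M$ best arms such that*
$$\frac{N_k^j(T)}{\log T}\to\frac{\alpha}{d(\nu_k,\mu_{a_j})}\quad\text{for all } j \text{ and all }k\ne a_j,\qquad\text{and}\qquad\frac{R_T}{\log T}\to\alpha\Gamma .$$
- ***Failure.*** *$C(T)>\eta T$ for all large $T$, so that $\liminf R_T/T\ge2\mu_M\eta$. Moreover, some player's total reward up to $T$ is at most $T^{1-\beta}$ for infinitely many $T$.*

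No intermediate growth rate is possible. Nor can the players share the arms inefficiently forever while all earning at a positive rate. On a successful run, each player asymptotically behaves as in a single-player bandit in which the other players' arms have mean zero. The cost of collisions, which is the second sum in $\Gamma$, does not involve the gaps between the means.

Both events do occur, and for two players failure always means permanent collision.

**Proposition 3.** (Proved in Appendix F.) *On every instance, the following hold.*

1. *Standard Selfish succeeds with positive probability, with either index.*
2. *Under standard Selfish-kl-UCB, with positive probability two players collide in all but finitely many rounds.*
3. *If $M=2$, then almost surely Selfish fails if and only if the players collide in all but finitely many rounds.*

Our second main result is that rare random moves eliminate failure.

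**Theorem 4.** *If $\varepsilon_t^j\to0$ and $\log(1/\varepsilon_t^j)=o(\log t)$ for all $j$, then Selfish$(\varepsilon)$ succeeds almost surely, with either index. In particular,*
$$\mathbb P\Big(\lim_{T\to\infty}\frac{R_T}{\log T}=\alpha\Gamma\Big)=1 .$$
*If $\varepsilon_t^j\sim1/\log^2t$, the total number of random moves is almost surely finite.*

## 4. Elements of the Analysis

### 4.1 Collisions Lower a Monotone Quantity

**Definition 5.** Let $G^j(t)=\max_kg_k^j(t)$ and $\lambda^j(t)=\min_{t_0\le s\le t}G^j(s)/f^j(s)$. The *level* of player $j$ is $L^j(t)=f^j(t)\lambda^j(t)$.

We drop the superscript $j$ when a single player is considered, and we set $c_0=(1-\mu_1)/4$. The next lemma holds on every run.

**Lemma 6.** (Proved in Appendix B.)

- *(a) For $t\ge t_0$, every arm $k\ne A(t)$ satisfies $g_k(t)\le L(t)$.*
- *(b) If the player is unseated in round $t+1>t_0$, then $G(t)=L(t)$.*
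- *(c) Suppose that in round $s>t_0$ she is unseated, plays $k$ greedily and receives $0$, and that $L(s-1)\le(1+\mu_1)/2$. If she plays $k$ in a round $s'>s$ and makes no random move in $(s,s']$, then*
$$\lambda(s'-1)\le\lambda(s-1)\exp\big(-c_0/N_k(s)\big).$$
- *(d) Two seated players never collide.*

Thus each collision is charged to a decrease of some $\lambda^j$, and a linear number of collisions forces a polynomial decay. Call a round $t$ *hungry* for a player if she is unseated in it and her total reward before it is at most $(t-1)^{1-\beta}$.

**Lemma 7.** (Proved in Appendix B.) *Let $\eta\in(0,1)$ and $\beta=c_0\eta/(2K^2)$. Almost surely, if $C(t)>\eta t$ for all large $t$, then the sum of $1/t$ over the hungry rounds of some player is infinite.*

### 4.2 A Self-Improving Bound on Collisions

Let $\widetilde N_k^j(s)$ be the number of collision-free pulls of arm $k$ by player $j$ up to round $s$. Let $E_t$ be the event that
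$$\big|S_k^j(s)-\mu_k\widetilde N_k^j(s)\big|\le\frac{N_k^j(s)}{\log t}+\log^2t\qquad\text{for all }j,\ k\text{ and }s\le t .$$

**Lemma 8.** (Proved in Appendix C.) *There are $\kappa\ge1$, depending only on $\boldsymbol\mu,K,\alpha$, and a deterministic $t_*$ such that for $t\ge t_*$, on $E_t$, every arm $k$ satisfies*
$$C_k(t)-C_k(\lfloor t/2\rfloor)\le\kappa\Big(\sum_{k'<k}C_{k'}(t)+\frac{C(t)^2}{t}+\frac{C(t)}{\log t}+\log^2t+D(t)\Big).$$

To first order, new collisions on an arm are caused only by collisions on strictly better arms. Because of this triangular structure, a small collision rate cannot sustain itself.

**Lemma 9.** (Proved in Appendix D.) *There is $\eta\in(0,1)$, depending only on $\boldsymbol\mu,K,\alpha$, such that almost surely one of the following holds.*

- *$C(t)>\eta t$ for all large $t$.*
- *There are distinct arms $a_1,\dots,a_M$ such that $C(t)$, $D(t)$, $U^j(t)$ and $t-N^j_{a_j}(t)$ are all at most $t^{o(1)}$.*

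In the second case we call $a_j$ the *home* of player $j$, and we say that she is *away* when she plays another arm. A good arm could still be overlooked if the players always explored it at the same moments. The noise in their home rewards prevents this.

**Lemma 10.** (Proved in Appendix E.) *Almost surely, in the second case of Lemma 9, only finitely many rounds have two players away, and Success holds.*

### 4.3 Proofs of the Main Theorems

**Proof of Theorem 2.** Take $\eta$ from Lemma 9 and $\beta$ from Lemma 7. In the second case of Lemma 9, Lemma 10 gives Success. In the first case, Lemma 7 gives a player with infinitely many hungry rounds. A round after $t_0$ with collisions on $m$ arms has at most $M-2m$ players alone, so its regret is at least $2m\mu_M$. This gives Failure. ∎

**Proof of Theorem 4.** In every round, some arm is chosen by none of the other $M-1$ players. An unseated player is therefore rewarded with conditional probability at least $\varepsilon_t^j\mu_K/K$. By Lévy's lemma (Appendix A), almost surely
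$$U^j(t)\le t^{o(1)}\Big(1+\sum_kS_k^j(t)\Big).$$
Apply this at her last hungry round up to $T$. It shows that she has at most $T^{1-\beta+o(1)}$ hungry rounds up to $T$, so the sum of $1/t$ over her hungry rounds is finite. By Lemma 7, Failure has probability zero.

On Success, $U^j(t)=O(\log t)$ by Appendix E. If $\varepsilon^j_t\sim1/\log^2t$, the probability of a random move in her $m$-th unseated round is then $O(1/m^2)$. Lévy's lemma gives the last claim. ∎

## 5. Conclusion and future work

Independent UCB or kl-UCB players find the optimal allocation at logarithmic cost unless one of them starves, and finitely many random moves suffice to prevent starvation.

Several questions remain. Our results give no bound on the time needed to settle, so for the expected regret Theorem 4 yields only $o(T)$. Lemma 8 uses a strict order on the arms that is common to all players, so equal or player-dependent means need a new argument. We also do not know whether, for $M\ge3$, every failure of Selfish involves players who are never rewarded again.

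## Appendix A. Preliminaries

**Lemma 11.** *For both indices, $I=I(S,N,f)$ has the following properties.*

- *(i) $S/N\le I\le S/N+\sqrt{f/(2N)}$.*
- *(ii) $I$ is nondecreasing in $f$, and $I/f$ is nonincreasing in $f$.*
- *(iii) $I(S,N+1,f)\le I\exp\big(-\frac{(1-I)^+}{2(N+1)}\big)$.*
- *(iv) $(N+1)\,I(S+r,N+1,f)\ge NI+r$ for $r\in\{0,1\}$.*
- *(v) View $I$ as a function of $S$ and $F=N-S$. If $S/N\to\mu\in(0,1)$ and $f/N\to0$, then $N\partial_SI\to1-\mu$ and $N\partial_FI\to-\mu$.*

**Proof.** For UCB, $I=S/N+\sqrt{f/(2N)}$ and all the claims follow directly.

For kl-UCB, (i) is Pinsker's inequality. The map $f\mapsto I$ is constant or is the inverse of a convex increasing function. It is thus nonnegative, nondecreasing and concave, which gives (ii). For $S,F>0$, put $p=S/N$, $q=I$ and $x=(q-p)/(1-q)$. Differentiating $N\,\mathrm{kl}(p,q)=f$ gives
$$N\partial_SI=q(1-q)\frac{\log(q/p)}{q-p},\qquad N\partial_FI=-q\,\frac{\log(1+x)}{x}.$$
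This proves (v). It also shows that $N\partial_SI\ge1-q$ and $-q\le N\partial_FI\le-q(1-q)$, because $1-q\le1/(1+x)\le\log(1+x)/x\le1$. Integrating gives (iii) and (iv). The cases $S=0$ and $F=0$ follow by continuity. ∎

**Lévy's lemma** (Williams, 1991, Theorem 12.15). Consider a sequence of events adapted to a filtration, and let $p_t$ be the conditional probability of the $t$-th event given the preceding $\sigma$-field. Almost surely, either $\sum_tp_t<\infty$ and finitely many of the events occur, or the number that occur up to $T$ is asymptotic to $\sum_{t\le T}p_t$. In particular, $D(t)=o(t)$ almost surely.

**Concentration.** The successive collision-free rewards of a player on arm $k$ are i.i.d. with mean $\mu_k$. Write $\ell=\log t$. Since $(m/\ell+\ell^2)^2\ge4m\ell$, Hoeffding's inequality and a union bound over the sample size $m\le t$ give $\mathbb P(E_t^c)\le2MKt^{-7}$. Hence almost surely $E_t$ holds for all large $t$.

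For a horizon $t$, we also write
$$\xi=\xi(t)=\ell^2+D(t),\qquad n=n(t)=C(t)+\xi(t).$$
In this appendix and in Appendix C, implied constants depend only on $\boldsymbol\mu,K,\alpha$, and $t$ exceeds a deterministic threshold. In particular, $\ell^2>t_0$.

On $E_t$, for $t_0\le s\le t$, the statistics $S,N$ and the index $g$ of any player on arm $k$ at time $s$ satisfy
$$\mu_kN-C_k(t)-\tfrac N\ell-\ell^2\le S\le\mu_kN+\tfrac N\ell+\ell^2,\qquad S\le Ng\le S+\tfrac N\ell+O(\ell^2).\tag{1}$$
The last bound uses Lemma 11(i) and $\sqrt{fN/2}\le N/\ell+f\ell/8$.

**Lemma 12.** *There is a constant $b\ge1$ such that, for large $t$ and on $E_t$, every player satisfies the following.*

- *(a) If $t_0\le s\le t$, $k'<k$ and $g_k(s)\ge g_{k'}(s)$, then $N_k(s)\le b\xi$ or $N_{k'}(s)\le b(C_{k'}(t)+\xi)$.*
- *(b) If $D(t)\le t/20$, there is $\theta\in\{\mu_1,\dots,\mu_K\}$ such that, for all $s\in[t/4,t]$,*
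$$L(s)\le\theta+O(1/\ell),\qquad G(s)\ge\theta-O\big(C(t)/t+1/\ell\big).$$

**Proof.** (a) Otherwise (1) gives $g_k(s)\le\mu_k+O(1/\ell+1/b)$ and $g_{k'}(s)\ge\mu_{k'}-O(1/\ell+1/b)$. For $b$ and $t$ large, this contradicts $\mu_{k'}>\mu_k$.

(b) Some arm $a$ is played greedily at least $t/(16K)$ times in $(t/8,t/4]$. Let $u$ be the last such round, and let $\theta=\mu_a$. For $s\in[t/4,t]$,
$$L(s)\le g_a(u-1)\frac{f(s)}{f(u-1)},\qquad G(s)\ge g_a(s).$$
The ratio is $1+O(1/\ell)$. Both claims follow from (1), as $N_a(u-1)$ is of order $t$. ∎

In particular, $\limsup_tL^j(t)\le\mu_1$ almost surely.

## Appendix B. The Level: Proofs of Lemmas 6 and 7

### B.1 Proof of Lemma 6

Let $x_k(t)=g_k(t)/f(t)$. By Lemma 11(ii) and (iii), $x_k(t)\le x_k(t-1)$ unless the player is rewarded on arm $k$ in round $t$. We prove (a) and (b) together by induction. Both hold at $t_0$, since $L(t_0)=G(t_0)$. Assume that they hold at $t-1$.

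(a) Let $k\ne A(t)$. If $k\ne A(t-1)$, then $x_k(t-1)\le\lambda(t-1)$ by (a). If $k=A(t-1)$, the player changed arm, so she was unseated in round $t$, and the same inequality follows from (b). Hence $x_k(t)\le\min\{\lambda(t-1),G(t)/f(t)\}=\lambda(t)$.

(b) Suppose she is unseated in round $t+1$. If $B(t+1)\ne A(t)$, apply (a) to the arm $B(t+1)$. Otherwise, Definition 1 shows that $r(t)=0$ and that she was unseated in round $t$. Then $x_k(t)\le x_k(t-1)\le\lambda(t-1)$ for all $k$, so $G(t)/f(t)=\lambda(t)$.

(c) By (b), $x_k(s-1)=\lambda(s-1)$. Lemma 11(iii) then gives $x_k(s)\le\lambda(s-1)e^{-c_0/N_k(s)}$. Let $u\in(s,s']$ be her next pull of $k$. This pull is greedy, so $\lambda(s'-1)\le\lambda(u-1)\le x_k(u-1)\le x_k(s)$.

(d) Suppose two players are seated on the same arm, and let $s\le s'$ be the rewarded rounds given by Definition 1. Both players were on this arm in round $s'$, so neither can have been rewarded then. ∎

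### B.2 Proof of Lemma 7

Fix a player and an arm $k$. Let $\mathcal T$ be the set of rounds in which she is unseated but not hungry, plays $k$ greedily, and receives $0$. After discarding finitely many rounds, $L(t-1)\le(1+\mu_1)/2$ on $\mathcal T$.

Her largest index is at least her average reward. Lemma 6(b) therefore gives $\lambda(t-1)\ge T^{-\beta}/f(T)$ for all $t\in\mathcal T$ with $t\le T$.

Call $t\in\mathcal T$ exceptional if she makes a random move between $t$ and the next element of $\mathcal T$. At most $D(s)+1=o(s)$ elements up to $s$ are exceptional, so they contribute $o(\log T)$ to the sum below. To the other elements we apply Lemma 6(c), with $N_k(t)\le t$. Since $\lambda$ is nonincreasing, telescoping gives
$$\sum_{t\in\mathcal T,\ t\le T}\frac1t\le\Big(\frac\beta{c_0}+o(1)\Big)\log T .$$
Summed over players and arms, this is at most $(\eta/2+o(1))\log T$.

Let $Z_t$ be the number of unseated players who receive $0$ in round $t$. Lemma 6(d) gives $Z_t\ge C(t)-C(t-1)$. If $C(t)>\eta t$ for all large $t$, summation by parts yields $\sum_{t\le T}Z_t/t\ge(\eta-o(1))\log T$. Random moves contribute $o(\log T)$ to this sum. Hence hungry rounds contribute at least $(\eta/2-o(1))\log T$. ∎

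## Appendix C. Controlling Collisions: Proof of Lemma 8

Fix $t$ and $k$, and work on $E_t$. We may assume that $n\le\eta_0t$ for a small constant $\eta_0>0$. Indeed, otherwise $C(t)$ or $\xi$ is at least $\eta_0t/2$, and the claim follows from $C_k(t)\le t$.

By Lemma 12(b), there is $\delta=O(C(t)/t+1/\ell)$, with $\delta\ge1/\ell$, such that each player has some $\theta\in[\mu_K,\mu_1]$ with
$$L(s)\le\theta+\delta,\qquad G(s)\ge\theta-\delta\qquad(t/4\le s\le t).\tag{2}$$
For $\eta_0$ small and $t$ large, $\delta\le\min\{\mu_K,1-\mu_1\}/2$.

**Step 1: a player with many pulls of $k$ is rarely absent from it.** Suppose that $N_k(u)>bn$ and that the player plays $k$ greedily in a round $s\in(u,t]$. We count her pulls of other arms in $(u,s]$.

- For $k'<k$, Lemma 12(a) at time $s-1$ gives $N_{k'}(s)\le b(C_{k'}(t)+\xi)$.
- An arm $k'>k$ can be played greedily in $(u,s]$ only while its count is at most $b\xi$, again by Lemma 12(a).
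- She makes at most $\xi$ random moves.

So the number of rounds in $(u,s]$ in which she does not play $k$ is at most
$$W:=b\sum_{k'<k}C_{k'}(t)+O(\xi)\le b'n,\tag{3}$$
where $b'$ is a constant.

**Step 2: two such players cannot collide.** Let $w=\lceil(2b'+2)n\rceil$ and $h=bn+w=O(n)$. Suppose two players both play $k$ greedily in a round $s\le t$, and both have $N_k(s-1)>h$. Step 1 applies to each of them with $u=s-w$. They then collide in at least $w-2b'n>C(t)$ rounds, which is impossible.

**Step 3: unseated players with few pulls.** Fix a player. Consider the rounds $s\in(\lfloor t/2\rfloor,t]$ in which she is unseated, plays $k$ greedily, receives $0$, and has $N_k(s-1)\le2h$.

By Lemma 6(b) and (2), $|L(s-1)-\theta|\le\delta$ in these rounds. So $\log\lambda(s-1)$ varies by $O(\delta)$ over them. By Lemma 6(c), it drops by at least $c_0/(2h+1)$ between two consecutive such rounds, unless a random move intervenes. Hence there are $O(h\delta)+D(t)+1=O(n\delta+\xi)$ such rounds.

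**Step 4: the remaining collisions.** Consider a collision on $k$ in a round $s\in(\lfloor t/2\rfloor,t]$ that has no random move and is not counted in Step 3 for any player. By Lemma 6(d), it involves an unseated player $j$, who must have $N_k^j(s-1)>2h$. By Step 2, it also involves a player $i$ with $N_k^i(s-1)\le h$.

Fix the pair $(i,j)$, and let $s'$ and $s''$ be the first and last such rounds for this pair. Let $u$ be the last round before $s'$ in which $i$ did not play $k$. Then $s'-1-u\le h$. Hence $u\ge t/4$ if $\eta_0$ is small, and $N_k^j(u)>h\ge bn$.

By Step 1, player $j$ is absent from $k$ in at most $W$ rounds of $(u,s'']$. Player $i$ can be rewarded on $k$ only in those rounds, so
$$S_k^i(s''-1)-S_k^i(u)\le W .$$
Let $\theta$ be the value in (2) for player $i$. She did not play $k$ in round $u$, so Lemma 6(a) gives
$$S_k^i(u)\le(\theta+\delta)N_k^i(u).$$
She plays $k$ greedily in round $s''$, so (1) and (2) give
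$$(\theta-\delta)N_k^i(s''-1)\le S_k^i(s''-1)+h/\ell+O(\ell^2).$$
Combining the last three displays,
$$\theta\big(N_k^i(s''-1)-N_k^i(u)\big)\le W+O(n\delta+\xi).$$
Since $\theta\ge\mu_K$, the pair $(i,j)$ accounts for $O(W+n\delta+\xi)$ collisions.

We now sum Steps 3 and 4 over players and pairs, and add the at most $\xi$ rounds with a random move. The lemma follows from (3) and from $n\delta=O(C(t)^2/t+C(t)/\ell+\xi)$. ∎

## Appendix D. The Dichotomy: Proof of Lemma 9

For $\gamma\in(0,1/4]$, let $\rho=\gamma/(2\kappa)$ and $V(t)=\sum_k\rho^kC_k(t)$. Then $\rho^KC\le V\le C$, and
$$\kappa\sum_k\rho^k\sum_{k'<k}C_{k'}\le2\kappa\rho V=\gamma V .$$
By Lemma 8, there is a constant $\kappa_\gamma\ge1$ such that, for $t\ge t_*$ and on $E_t$,
$$V(t)\le V(\lfloor t/2\rfloor)+\gamma V(t)+\kappa_\gamma\Big(\frac{V(t)^2}{t}+\frac{V(t)}{\log t}+\xi(t)\Big).\tag{4}$$
From now on, implied constants in almost sure statements may depend on the run.

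**Step 1: a small collision rate tends to zero.** Take $\gamma=1/4$, and set $v(t)=V(t)/t$, $v_0=1/(8\kappa_{1/4})$ and $\eta=v_0/3$. We claim the following.

> $(\dagger)$ If $t_1$ is large, $C(t_1)\le\eta t_1$, and $E_t$ holds for all $t\ge t_1$, then $C(t)=o(t)$.

Here "large" depends on the run only through the rate at which $D(t)/t\to0$. The threshold is therefore deterministic when $\varepsilon\equiv0$.

Since $v\le1$, dividing (4) by $t$ gives
$$v(t)\le\tfrac12v(\lfloor t/2\rfloor)+\tfrac14v(t)+\kappa_{1/4}\,v(t)^2+o(1).$$
By assumption, $v\le v_0$ on $[\lfloor t_1/2\rfloor,t_1]$. At a first time $t>t_1$ with $v(t)>v_0$, we would have $v(t)\le v_0+1/t$, because $V$ grows by at most $1$ per round. The display would then give $v(t)\le\frac78v_0+o(1)$, a contradiction. So $\bar v=\limsup v\le v_0$. The display now gives $\bar v\le\frac78\bar v$, which proves $(\dagger)$.

Thus, almost surely, either $C(t)>\eta t$ for all large $t$, or $C(t)=o(t)$. Assume the latter.

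**Step 2: random moves are negligible.** Fix a player, and let $Q(t)$ be the number of rounds $s\in(t_0,t]$ with $B(s)\ne A(s-1)$.

If she is unseated and rewarded in two rounds $s<s'$, then $Q(s')>Q(s)$, since otherwise she would be seated throughout $(s,s']$. Given all the choices in a round, a collision-free pull is rewarded with probability at least $\mu_K$. Applying Lévy's lemma to these rewards and to the random moves gives
$$U^j(t)=O\big(1+C(t)+Q^j(t)\big),\qquad D(t)=O(1)+o\Big(\sum_jU^j(t)\Big).\tag{5}$$

We next show that $Q(t)=O(n(t))$. Fix a large $t$. For $t_0+Kbn<s<t$, let $k(s)$ be the smallest $k$ with $N_k(s)>bn$. It is nonincreasing in $s$, so it changes fewer than $K$ times.

If $B(s+1)=k\ne k(s)$, then $N_k(s)\le bn$. This holds by definition when $k<k(s)$, and by Lemma 12(a) when $k>k(s)$. Hence $A(s+1)=B(s+1)=k(s)$ in all but $O(n)$ rounds, and $Q(t)=O(n)$.

By (5), $U^j(t)=O(n(t))$ and $D(t)=o(n(t))$. Therefore $D(t)=o(C(t)+\log^2t)$.

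**Step 3: collisions are subpolynomial.** For any $\gamma\in(0,1/4]$ and all large $t$, (4) now reads
$$(1-2\gamma)V(t)\le V(\lfloor t/2\rfloor)+O(\log^2t).$$
Iterating gives $C(t)=O(t^{-\log_2(1-2\gamma)}\log^2t)$. As $\gamma$ is arbitrary, $n(t)\le t^{o(1)}$. The same bound follows for $C$, $D$ and $U^j$.

**Step 4: homes.** Fix a player. Let $a$ be the smallest arm with $\limsup\log N_a(t)/\log t>0$, and call this limit superior $2\sigma\le1$. Choose a large $t_1$ with $N_a(t_1)\ge t_1^\sigma$. Then $N_a(t_1)>b\,n(2t_1)$.

By Lemma 12(a), the arms $k>a$ receive $O(\xi(2t_1))$ pulls in $(t_1,2t_1]$. The arms $k<a$ receive at most $t_1^{o(1)}$ pulls, by the choice of $a$. So $N_a(2t_1)\ge t_1/2\ge(2t_1)^\sigma$, and the argument repeats on every later dyadic block.

Summing over the blocks gives $t-N_a(t)\le t^{o(1)}$. Different players have different homes because $C(t)=o(t)$. ∎

## Appendix E. The Exact Constant: Proof of Lemma 10

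### E.1 Explorations Do Not Overlap

Let $\gamma=1/30$ and $X_a(t)=\sum_{s\le t}Y_{a,s}$. Say that $t$ is *critical* for $(j,a)$ if $|X_a(t)-\mu_at|\le t^{2/3}$ and there are integers $0\le S\le N$, with $1\le N\le t^\gamma$, such that
$$\big|I(X_a(t),t,f^j(t))-I(S,N,f^j(t))\big|\le t^{\gamma-1}.\tag{6}$$
This event depends only on the stream $(Y_{a,s})_s$.

**A late round in which $j$ is away is critical for $(j,a_j)$.** Let $t$ be such a round, and write $a=a_j$. Let $u<t$ be the last round in which she was seated on $a$. She is away or unseated in every round of $(u,t]$, so $t-u\le t^{o(1)}$ by Lemma 9.

By the choice of $u$, the arm $k=B(u+1)$ differs from $a$. Arm $k$ was not played in round $u$, and $a$ was the greedy arm in that round. Hence
$$g_a(u)\le g_k(u)\le g_k(u-1)\frac{f(u)}{f(u-1)}\le g_a(u-1)\big(1+O(1/t)\big).$$
Her statistics on arm $a$ at times $u-1$ and $u$ differ from $(X_a(t),t)$ by at most $t^{o(1)}$. By Lemma 11(ii) and (v), both $g_a(u-1)$ and $g_a(u)$ are within $t^{-1+o(1)}$ of $I(X_a(t),t,f(t))$.

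Take $(S,N)=(S_k(u),N_k(u))$. Then $N\le t^{o(1)}$, and $g_k(u)$ is within $t^{-1+o(1)}$ of $I(S,N,f(t))$. This proves (6). The condition $|X_a(t)-\mu_at|\le t^{2/3}$ holds almost surely for all large $t$.

**Simultaneous critical times are rare.** Fix a large $T$, a pair $(j,a)$, and a pair $(S,N)$ with $N\le(2T)^\gamma$. Let $t\in[T,2T)$.

By Lemma 11(v), the map $X\mapsto I(X,t,f^j(t))$ has slope $(1+o(1))/t$ on the range $|X-\mu_at|\le t^{2/3}$. So criticality with this pair $(S,N)$ confines $X_a(t)$ to a deterministic set of $O(T^\gamma)$ integers. Binomial point probabilities are $O(T^{-1/2})$, so this has probability $O(T^{\gamma-1/2})$.

Moreover, that set is empty unless $q=I(S,N,f^j(t))$ is within $O(T^{-1/3})$ of $\mu_a$. In that case $N\,d(S/N,q)=f^j(t)$. The function $d(p,\cdot)$ is Lipschitz near $\mu_a$, uniformly in $p\in[0,1]$, so
$$f^j(t)=N\,d(S/N,\mu_a)+O(T^{\gamma-1/3}).$$
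As $(f^j)'$ is of order $1/T$, only $O(T^{2/3+\gamma})$ values of $t\in[T,2T)$ satisfy this.

Now take $(j,a)$ and $(j',a')$ with $a\ne a'$. The two streams are independent, and there are $O(T^{4\gamma})$ choices for the two pairs $(S,N)$. The probability that some $t\in[T,2T)$ is critical for both is therefore
$$O\big(T^{4\gamma}\cdot T^{2/3+\gamma}\cdot T^{2\gamma-1}\big)=O(T^{-1/10}).$$
This is summable over dyadic $T$. By the Borel-Cantelli lemma, only finitely many rounds have two players away.

### E.2 Counting the Pulls

Fix a player with home $a$, and an arm $k\ne a$. By (1) and Lemma 9, $g_a(t)\to\mu_a$. For large $t$, the interval $[t/2,t]$ contains a time $s$ at which $a$ has the largest index, so that
$$g_k(s)\le\mu_a+o(1).\tag{7}$$
This forces $N_k(t)\to\infty$, since the index of an arm with a bounded count tends to $1$ or to $\infty$.

By E.1, all her late pulls of $k$ collide if $k$ is another player's home, and none of them collides otherwise. So $\hat p(t)=S_k(t)/N_k(t)$ tends to $0$ in the first case and to $\mu_k$ in the second.

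In the second case, (7) gives $\mu_k\le\mu_a$, hence $\mu_k<\mu_a$. Every arm that is not a home is thus worse than every home. So the homes are the $M$ best arms, and $\hat p(t)\to\nu_k<\mu_a$.

At the time $s$ of (7),
$$N_k(t)\ge N_k(s)=\frac{f(s)}{d(\hat p(s),g_k(s))}\ge(1-o(1))\frac{\alpha\log t}{d(\nu_k,\mu_a)} .$$
Conversely, if $k$ is the greedy arm in a late round $s+1$, then $g_k(s)\ge g_a(s)>\hat p(s)$. This implies $N_k(s)\le f(s)/d(\hat p(s),g_a(s))$. Hence
$$N_k(t)\le(1+o(1))\frac{\alpha\log t}{d(\nu_k,\mu_a)}+D(t).$$

It remains to bound $D(t)$. Let $H(t)$ be the total number of pulls made away from home. Every collision after $t_0$ involves a player who is away, so $C(t)\le H(t)+O(1)$. Also $Q^j(t)\le2H(t)+D(t)+O(1)$. Then (5) gives $D(t)=o(H(t))$. Summing the upper bounds on $N_k(t)$ yields $H(t)=O(\log t)$. Therefore $D(t)=o(\log t)$ and $U^j(t)=O(\log t)$.

This proves the stated limits for $N_k^j(T)/\log T$. In a late round, at most one player is away. If she leaves her home $a$ for arm $k$, the regret of the round is $\mu_a-\mu_k$ for $k>M$, and $\mu_a+\mu_k$ for $k\le M$. If nobody is away, it is zero. Summing gives $R_T/\log T\to\alpha\Gamma$. ∎

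## Appendix F. Success and Failure of Selfish: Proof of Proposition 3

### F.1 Success Has Positive Probability

Fix a large $t_1$, and let $\ell_1=\log t_1$ and $m=\lfloor\ell_1^2/4\rfloor$. We prescribe the first $t_1$ rounds as follows.

- Up to round $m$, player $j$ plays the arms of player $1$ shifted by $j-1$ modulo $K$. She receives $1$ on arm $j$ and $0$ elsewhere. There are no collisions, and the players' statistics are shifts of one another, so this is compatible with the algorithm.
- In rounds $m+1,\dots,t_1$, player $j$ still receives $0$ on the arms $k\ne j$. Her collision-free rewards on arm $j$ follow a fixed binary sequence whose $w$-th partial sum is within $1$ of $\mu_jw$, for every $w$.

This prescription has positive probability.

Suppose that so far every player $j$ has had empirical mean at least $\mu_K/2$ on arm $j$. By Lemma 11(i), another arm can be greedy only while its count is at most $2\ell_1/\mu_K^2$. So there have been $O(\ell_1)$ pulls of other arms, and $O(\ell_1)$ collisions. In turn, the empirical mean of player $j$ on arm $j$ equals $1$ up to round $m$, and is at least $\mu_j-O(\ell_1/m)>\mu_K/2$ afterwards. By induction, these bounds hold up to $t_1$.

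Thus $C(t_1)\le\eta t_1$, and $|S_k^j(s)-\mu_k\widetilde N_k^j(s)|\le\ell_1^2/2$ for all $s\le t_1$. Hoeffding's inequality, applied to the later rewards, shows that each $E_t$ with $t\ge t_1$ fails with conditional probability at most $2MKt^{-3}$. With positive probability all these events hold. Then $C(t)=o(t)$ by $(\dagger)$, and Theorem 2 gives Success.

### F.2 Permanent Collision Has Positive Probability

We first bring players $1$ and $2$ to identical statistics, with pairwise distinct values $S_1,\dots,S_K$.

If $K=2$, let them try the arms in opposite orders, with arm $1$ paying $1$ and arm $2$ paying $0$.

If $K\ge3$, let the first $K$ rounds be collision-free, and let all rewards be $1$. While all rewards are $1$, all indices equal $1$, so any joint choice has positive probability. For each $k<K$, let the two players play $(k,K)$ and then $(K,k)$, and repeat this $k$ times. The other players use distinct other arms. At the end, both players have $S_k=N_k=k+1$ for $k<K$, and $S_K=N_K=1+K(K-1)/2>K$.

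From these statistics, consider the deterministic single-player trajectory in which all further rewards are $0$ and ties go to the smallest arm. If both players follow it, they collide forever, whatever the others do. They follow it automatically except at ties, so it suffices to show that it has finitely many ties. Boursier and Perchet (2019) exclude ties for UCB by a transcendence argument. For kl-UCB we use an algebraic one.

Along this trajectory $G(t)/f(t)$ is nonincreasing. Applying Lemma 11(i) at the last pull of the most played arm shows that $G(t)\to0$. Since $g_k(t)\ge1-t^{-1/N_k(t)}$, we get $N_k(t)/\log t\to\infty$ for every $k$.

Suppose two arms have the same index $q<1/2$ at a large time $t$. For each of them, with $F=N-S$ and $p=S/N$,
$$t\,q^S(1-q)^F=p^S(1-p)^F.\tag{8}$$
The two vectors $(S,F)$ are not proportional. Otherwise the arms would have the same $p$, hence the same $N$ and the same $S$. So (8) implies that $q^m$ and $(1-q)^m$ are rational for some integer $m\ge1$.

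Every algebraic conjugate $q'$ of $q$ then satisfies $|q'|=q$ and $|1-q'|=1-q$. Equality in the triangle inequality forces $q'=q$. Hence $q$ is rational.

One of the two arms has $S\ge1$. For this arm, write $p=u/v$ and $q=x/y$ in lowest terms. Then (8) becomes
$$t\,x^S(y-x)^Fv^N=u^S(v-u)^Fy^N.$$
As $v$ is coprime to $u(v-u)$, it divides $y$. As $y$ is coprime to $x(y-x)$, the integer $(y/v)^N$ divides $t$. Since $N>\log_2t$, we get $y=v$.

It follows that $(v-x)^F$ divides $u^S(v-u)^F$. Here $u\le S$, $S$ is fixed and $F$ is large, so comparing prime factors shows that $v-x$ divides $v-u$. Since $q>p$, it is a proper divisor. Therefore $1-q\le(1-p)/2\le1/2$, which contradicts $q<1/2$.

### F.3 Two Players

Permanent collision clearly implies Failure. For the converse, call a round $\tau$ a *chance* if the two players choose different arms in it and each has total reward at most $\tau^{1-\beta/2}$ before it.

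On Failure, for infinitely many $t$, one player has total reward at most $t^{1-\beta}$. By Lévy's lemma, there are then $O(t^{1-\beta})$ collision-free rounds up to $t$, and this bounds the rewards of both players. For large such $t$, the next collision-free round, if there is one, is a chance. It is therefore enough to show that Failure almost surely allows only finitely many chances.

Let $\tau$ be a late chance. For either player, let $q=L(\tau-1)$. Applying Lemma 11(i) at the last pull of her most played arm gives $q=o(1)$, uniformly over histories. The index of her chosen arm is at least $q$. By Lemma 6(a) and (b), her other indices are at most $q$.

A random walk with positive drift stays nonnegative with positive probability. So, with conditional probability at least a constant $c>0$, each of the two chosen streams has at least $\mu_Kw/2$ ones in its next $w$ values, for every $w\ge1$. Work on this event.

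Suppose both players have stayed on their arms for $w\le K\tau/\eta$ rounds. Let $N$ be a player's count on her arm before round $\tau$. By Lemma 11(ii) and (iv), the index of this arm is now at least
$$\frac{Nq+\mu_Kw/2}{N+w}\ge q+\frac{\mu_K}{4}\cdot\frac{w}{\tau+w}.$$
Her other indices are at most $q\,f(\tau-1+w)/f(\tau-1)=q+o(w/\tau)$, which is strictly smaller for large $\tau$. So both players stay for one more round. By induction, there is no collision from round $\tau$ to round $t=\lceil K\tau/\eta\rceil$, and $C(t)\le\eta t$.

Hence, for every $m$, the event $\{\exists t\ge m:\ C(t)\le\eta t\}$ has conditional probability at least $c$ at every late chance. By Lévy's zero-one law, all these events occur almost surely on runs with infinitely many chances. Such runs are not failures. ∎
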